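\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{Levels, Logarithms and Ranks:\\ the Epoch Periodogram Test under Transformations of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly increasing transformation does not affect whether a series is stationary, but it may affect the verdict of a test. We determine when this happens for the test of Ould Haye and Philippe, which splits $n$ observations into $m$ epochs and is calibrated on $1/f$ noise. For monotone transformations of given subexponential growth, we find a necessary and sufficient condition on $m$ for the size to be preserved. For polynomial growth it is $\log m=o(\log n/\log\log n)$. For subcritical exponentials no choice of $m$ works: the test finds stationarity with probability tending to one, and the apparent memory parameter is half the correlation dimension of a Gaussian multiplicative chaos. Finally, we give a rank test with the original critical values. It is valid for every strictly increasing transformation of the null model and consistent against every strictly stationary process with nonconstant paths.
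\end{abstract}

\section{Introduction}

Whether a series is recorded in levels, in logarithms or on some other scale is often a matter of convention. Strict stationarity does not depend on this choice. Unit root tests do depend on it, as \citet{GH} pointed out, and the limit theory of \citet{PP} shows how the transformation enters their asymptotic laws. For fractional processes, see \citet{DG}.

\medskip
We study this issue for the test of $d\ge1/2$ against $d<1/2$ proposed by \citet{OP25}, where $d$ is the memory parameter. Let $n=m\ell$ with $m,\ell\to\infty$, and let $B_h=\{(h-1)\ell+1,\dots,h\ell\}$, $1\le h\le m$, be the epochs. For data $x=(x_1,\dots,x_n)$ and a fixed $s\ge1$, put
\begin{equation}\label{stat}
\begin{gathered}
J_j(x)=\frac1n\sum_{t=1}^nx_te^{2\pi\i jt/n},\qquad
J_{j,h}(x)=\frac1\ell\sum_{t\in B_h}x_te^{2\pi\i jt/\ell},\\
Q_n[x]=\sum_{j=1}^s\frac{|J_j(x)|^2}{m^{-1}\sum_{h=1}^m|J_{j,h}(x)|^2}.
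\end{gathered}
\end{equation}
This is their statistic $Q_{n,m}(s,1/2)$. For a linear process $X$ with $d=1/2$, it converges in law to a weighted sum $Q(s,1/2)$ of $\chi^2$ variables. Stationarity is declared when $Q_n<q_\alpha$, the $\alpha$-quantile of this limit. Our question is the following: \emph{does $q_\alpha$ remain the right critical value if $G(X_t)$ is observed in place of $X_t$?}

\medskip
The answer depends on the number of epochs. To first order, $G$ multiplies each Fourier coefficient by a smoothed slope of $G$, evaluated at the level of the stretch of data in question. The slopes cancel in \eqref{stat} if they are nearly equal, but the levels of the epochs are spread over a range of order $\sqrt{\log m}$. Theorem \ref{T1} turns this into a necessary and sufficient condition. For $G(x)=e^{\gamma x}$ the linearization fails, and Theorem \ref{T2} gives the order of $Q_n$ and, for small $\gamma$, its limit law. The results are summarized below.

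\begin{center}
\begin{tabular}{ll}
\hline
Monotone transformations & Size preserved for all of them if and only if\\
\hline
bounded & $\log m=o(\log n)$\\
of polynomial growth & $\log m=o(\log n/\log\log n)$\\
of growth $e^{C|x|^\beta}$, $0<\beta<1$ & $\log m=o\big((\log n)^{(2-2\beta)/(2-\beta)}\big)$\\
of exponential growth & never\\
\hline
\end{tabular}
\end{center}

\noindent The first three rows assume $\ell\ge n^\delta$ for some $\delta>0$. Theorem \ref{T3} removes the dependence on $G$ by using ranks, an idea which for unit roots goes back to \citet{GH} and \citet{BG}.

\medskip
For stationary long memory, the linearization is the reduction principle of \citet{DT} and \citet{HH}. At $d=1/2$ the closest work we know is \citet{DK}, who prove laws of large numbers for additive and kernel functionals. These describe the leading term, which the Fourier weights in \eqref{stat} cancel. Lemma \ref{Llin} identifies the next term, with a relative error that is uniform far into the tails and with no smoothness condition on the innovations. \citet{OP26} treat the Fourier transform, mean and variance of the untransformed process. That Gaussian $1/f$ noise keeps its spectral exponent under clipping has been observed in physics (see arXiv:nlin/0007012).

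The limit in Theorem \ref{T2} is built from the Gaussian multiplicative chaos of \citet{Ka}. Its link with Gaussian fractional processes appears in \citet{SS} and \citet{FFGS}. Chaos built from non-Gaussian Fourier series is studied by \citet{Ju} and \citet{BRG}. For cascades and multifractal random measures, it is known that power sums of the masses of small intervals converge to a second chaos, and that their exponent becomes linear beyond a critical power \citep{OW,LS}. We prove statements of this kind for oscillating sums of a non-Gaussian discrete time series, with no relation imposed between $m$ and $\ell$.

\medskip
Section \ref{sec2} gives the limit theorems for $Q_n[G(X)]$, and Section \ref{sec3} the rank test. The lemmas are proved in Section \ref{sec4}.

\section{Main Results}\label{sec2}

The innovations $(\epsilon_t)_{t\in\mathbb Z}$ are i.i.d.\ with mean zero, variance one and finite fourth moment. In \citet{OP25}, $X$ is $I(1)$ with $d=1/2$ if $X_t-X_{t-1}=\sum_{j\ge0}a_j\epsilon_{t-j}$, where $\sum a_j=0$ and $a_j$ is a nonzero multiple of $j^{-3/2}(1+O(1/j))$. We take $X_0=0$ and put $b_k=a_0+\dots+a_k$, with $b_k=0$ for $k<0$. After choosing the unit of measurement and the sign of the innovations,
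\begin{equation}\label{model}
X_t=\sum_{u\in\mathbb Z}(b_{t-u}-b_{-u})\epsilon_u,\qquad b_k=k^{-1/2}+O(k^{-3/2}).
\end{equation}
In this section, but not in Section \ref{sec3}, we also assume that
\begin{equation}\label{expm}
\Lambda(z):=\log\E e^{z\epsilon_0}<\infty\qquad\text{for all real }z.
\end{equation}

We use the following known result (\citealp[Lemmas 1 and 3]{OP25}; \citealp[Theorem 2.1]{OP26}). The vector $(J_j(X))_{j\le s}$ converges in law to a nondegenerate centred Gaussian vector $(W_j)_{j\le s}$ in $\mathbb C^s$, and
\begin{equation}\label{known}
D_j:=\E|W_j|^2=-\int_{[0,1]^2}\cos(2\pi j(x-y))\log|x-y|\,dx\,dy,\qquad
Q(s,1/2)=\sum_{j=1}^s\frac{|W_j|^2}{D_j}.
\end{equation}

Write $L=\log n$, and let $\varphi_v$ be the $N(0,v)$ density. The letter $C$ denotes constants that may change from line to line. Define
\[
A_n=-\sum_{k<n}b_k\epsilon_{-k},\qquad \xi_t=X_t-A_n,\qquad
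V_h=\xi_{(h-1)\ell}-\sum_{k<\ell}b_k\epsilon_{(h-1)\ell-k}.
\]
Here $A_n=O_P(\sqrt L)$ is the level of the whole sample, and $A_n+V_h$ is the level of epoch $h$. Shifting the innovations gives the exact identity
\begin{equation}\label{self}
(\xi_t-V_h)_{t\in B_h}\overset{\mathcal D}{=}(X_t-A_\ell)_{1\le t\le\ell}.
\end{equation}

\subsection{Subexponential transformations}

Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(x)/x^\beta$ nonincreasing for some $\beta\in(0,1)$. Let $\mathcal G_\psi$ be the class of nonconstant, nondecreasing, left-continuous functions $G$ such that $|G(x)|\le Ce^{C\psi(|x|)}$ for some $C$. Let $x_n$ be the positive solution of
\[
x_n^2=L\,\psi(x_n).
\]
The choices $\psi(x)=1$, $\log(e^2+x)$ and $1+x^\beta$ give the first three rows of the table.

\begin{thm}\label{T1}
Assume \eqref{model}, \eqref{expm} and $\ell\ge n^\delta$ for some $\delta>0$. Fix $\alpha\in(0,1)$. The following are equivalent.
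\begin{itemize}
\item[(a)] $\log m=o\big(L/\psi(x_n)\big)$.
\item[(b)] $Q_n[G(X)]-Q_n[X]\toP0$ for every $G\in\mathcal G_\psi$.
\item[(c)] $P(Q_n[G(X)]<q_\alpha)\to\alpha$ for every $G\in\mathcal G_\psi$.
\end{itemize}
Moreover, if $\log m/\log n\to c\in(0,1)$, then for every bounded $G\in\mathcal G_\psi$,
\begin{equation}\label{bounded}
Q_n[G(X)]\tod\sqrt{1-c^2}\,\exp\Big(-\frac{c\,\mathcal N^2}{1+c}\Big)\,Q(s,1/2),
\end{equation}
where $\mathcal N$ is standard normal and independent of $Q(s,1/2)$.
\end{thm}

For example, with $m=\ell$ every bounded monotone transformation multiplies the limit by $\frac{\sqrt3}2e^{-\mathcal N^2/3}$, so the test is oversized. In contrast, $m\sim\log n$ satisfies (a) for all $\psi$ at once.

\begin{proof}
Define the smoothed slope of $G$ and its normalized version by
\[
H_v(a)=\int\varphi_v(y-a)\,dG(y),\qquad
f_{n,a}(z)=\frac{H_{\log\ell}(a+z\sqrt{\log m})}{H_L(a)}.
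\]
All statements involving $a$ are uniform for $a/\sqrt L$ in a compact set. Since $G$ is nonconstant,
\begin{equation}\label{Hlow}
H_L(a)\ge 1/(C\sqrt L).
\end{equation}
Put $c_n=\log m/L$ and $w=(y-a)\sqrt{\log m}/L$. Let $\pi$ be the probability measure $\varphi_L(y-a)\,dG(y)/H_L(a)$. Dividing the two Gaussian densities gives
\begin{equation}\label{kernel}
f_{n,a}(z)=\int k_{c_n}(w,z)\,d\pi,\qquad
k_c(w,z)=\frac1{\sqrt{1-c}}\exp\frac{2wz-w^2-cz^2}{2(1-c)}\le\frac{e^{wz}}{\sqrt{1-c}}.
\end{equation}
Suppose that $c_n\to c<1$ and that, for some bounded numbers $w_n(a)$,
\begin{equation}\label{cond}
f_{n,a}(z)\le Ce^{z^2/32},\qquad f_{n,a}(z)-k_c(w_n(a),z)\to0\quad\text{locally uniformly in }z.
\end{equation}
Lemma \ref{Lfac} below then gives
\begin{equation}\label{master}
Q_n[G(X)]=\sqrt{1-c^2}\,\exp\Big(-\frac{w_n(A_n)^2}{1+c}\Big)Q_n[X]+o_P(1).
\end{equation}
By \eqref{kernel} and the inequality $wz\le8w^2+z^2/32$, condition \eqref{cond} holds as soon as
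\begin{equation}\label{suff}
\int e^{8w^2}d\pi\le C\qquad\text{and}\qquad w-w_n(a)\to0\text{ in $\pi$-probability}.
\end{equation}
We apply this in three cases.

\medskip\noindent
\textbf{Case 1: (a) holds.} Then $c=0$. We have $x_n\ge\sqrt L$, and $\psi(kx)\le k\psi(x)$ for $k\ge1$. Hence \eqref{Hlow} gives, for all $k$ larger than a constant,
\[
\pi\big(kx_n\le|y-a|<(k+1)x_n\big)\le C\exp\{\psi(x_n)(Ck-k^2/2)\}\le Ce^{-k^2/4}.
\]
Now $w$ is the product of $(y-a)/x_n$ and $(\psi(x_n)\log m/L)^{1/2}$, and the second factor tends to zero. So \eqref{suff} holds with $w_n=0$. This proves (b). Clearly (b) implies (c).

\medskip\noindent
\textbf{Case 2: $c_n\to c\in(0,1)$ and $G$ is bounded.} Here $f_{n,a}\le C$ by \eqref{Hlow}. Since $dG$ is a finite measure, dominated convergence gives
\[
\sup_x\sqrt v\,\Big|H_v(x)-\varphi_v(x)\int dG\Big|\to0\qquad(v\to\infty).
\]
Thus \eqref{cond} holds with $w_n(a)=-a\sqrt{c/L}$. Now \eqref{bounded} follows from Lemma \ref{Lfac}.

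\medskip\noindent
\textbf{Case 3: along a subsequence $(n_k)$, $c_n\to0$ and $c_n\psi(x_n)\ge1/C$.} At $n=n_k$ put $y_k=L/\sqrt{\log m}$ and $\sigma_k=y_k^2/L$, so that $\sigma_k\to\infty$. We have $y_k\le Cx_n$. Since $\psi$ is nondecreasing and $\psi(x)/x^2$ is decreasing, it follows that $\sigma_k\le C\psi(y_k)$. Thin the subsequence so that $\sigma_{k+1}\ge4\sigma_k\ge4$ and $y_{k+1}\ge y_k+n_k$. Then
\[
G=\sum_ke^{\sigma_k}\one_{(y_k,\infty)}\in\mathcal G_\psi .
\]
At $n=n_k$ we have $a=o(y_k)$ and $w=(y-a)/y_k$. The mass of $\pi$ at $y_i$ is proportional to the weight $\exp\{\sigma_i-(y_i-a)^2/(2L)\}$. For $i=k$ this weight is $e^{\sigma_k(1/2+o(1))}$. The atoms with $i<k$ have $|w|\le2$ and total weight at most $2e^{\sigma_k/4}$. For $i>k$, the weights multiplied by $e^{8w^2}$ sum to at most
\[
\sum_{i>k}\exp\{Cy_i-y_i^2/(8L)\}\to0 .
\]
So \eqref{suff} holds with $w_n=1$, and $Q_n[G(X)]\tod e^{-1}Q(s,1/2)$ along the subsequence.

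\medskip
If (a) fails, then Case 2 or Case 3 applies along some subsequence, because $c_n\le1-\delta$. In both cases the limit is $Q(s,1/2)$ times an independent factor smaller than one. As $Q(s,1/2)$ has a positive density on $(0,\infty)$, the limiting rejection probability exceeds $\alpha$, and (c) fails. The theorem is therefore reduced to the next three lemmas.
\end{proof}

\begin{lem}\label{Llin}
Let $G\in\mathcal G_\psi$ and $j\le s$. There are functions $\rho_n,\rho_n'$ of $(\xi_1,\dots,\xi_n)$ such that, simultaneously for all real $a$,
\[
|J_j(G(a+\xi))-H_L(a)J_j(X)|\le\rho_nH_L(a)+\rho_n'e^{C|a|^\beta},
\]
where $\|\rho_n\|_4\to0$ and $\|\rho'_n\|_4\le C\exp(-L^{(1+\beta)/2}/C)$.
\end{lem}

\begin{lem}\label{Llln}
Put $z_h=V_h/\sqrt{\log m}$ and $\mu_{n,j}=m^{-1}\sum_h|J_{j,h}(X)|^2\delta_{z_h}$. Then $\mu_{n,j}$ converges weakly in probability to $D_j\varphi_1(z)\,dz$. Both $m^{-1}\sum_he^{z_h^2/4}$ and $\int e^{z^2/8}d\mu_{n,j}$ are $O_P(1)$.
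\end{lem}

\begin{lem}\label{Lfac}
If $G\in\mathcal G_\psi$, $c_n\to c<1$ and \eqref{cond} holds, then \eqref{master} holds. Also, $(A_n/\sqrt L,Q_n[X])$ converges in law to the independent pair $(\mathcal N,Q(s,1/2))$.
\end{lem}

\subsection{Exponential transformations}

Let $\mathcal W$ be Gaussian white noise on $\mathbb R$. For $x\in[0,1]$ and $0<\eta<1$ put
\[
\Xi_\eta(x)=\int_{-\infty}^{x-\eta}\big((x-u)^{-1/2}-|u|^{-1/2}\one_{\{u\le-1\}}\big)\mathcal W(du),\qquad
M_{\lambda,\eta}(dx)=\eta^{\lambda^2/2}e^{\lambda\Xi_\eta(x)}dx .
\]
For $0<\lambda<\sqrt2$, these measures converge as $\eta\to0$ to a random measure $M_\lambda$ (Lemma \ref{Lgmc}). It is a subcritical Gaussian multiplicative chaos; see \citet{Sh} for the general theory. All the $M_\lambda$ are built from the same noise. Write $\widehat M_\lambda(j)=\int e^{2\pi\i jx}M_\lambda(dx)$.

\begin{thm}\label{T2}
Assume \eqref{model} and \eqref{expm}. Let $0<\gamma<\sqrt2$, and let $m,\ell\to\infty$ at arbitrary rates. Then
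\begin{equation}\label{exponent}
\frac{\log Q_n[e^{\gamma X}]}{\log m}\toP2d(\gamma)-1,\qquad
2d(\gamma)=\begin{cases}1-\gamma^2,&0<\gamma<1/\sqrt2,\\[2pt] (\sqrt2-\gamma)^2,&1/\sqrt2\le\gamma<\sqrt2.\end{cases}
\end{equation}
In particular, $P(Q_n[e^{\gamma X}]<q_\alpha)\to1$. If $\gamma<1/\sqrt2$, then
\begin{equation}\label{chaoslimit}
m^{\gamma^2}Q_n[e^{\gamma X}]\tod\frac1{M_{2\gamma}([0,1])}\sum_{j=1}^s\frac{|\widehat M_\gamma(j)|^2}{D_{j,\gamma}},
\end{equation}
where
\[
D_{j,\gamma}=4^{\gamma^2}\int_{[0,1]^2}\frac{\cos(2\pi j(x-y))}{|x-y|^{\gamma^2}}\,dx\,dy>0 .
\]
\end{thm}

For a linear process with memory $d$, the statistic $Q_n$ has order $m^{2d-1}$. Thus the test mistakes $e^{\gamma X}$ for a stationary process with memory $d(\gamma)$. The number $2d(\gamma)$ is the correlation dimension of one-dimensional chaos, which \citet{LQT} showed to be also its Fourier dimension. For the exponential of a FARIMA$(0,1/2,0)$ process with unit innovation variance, $\gamma^2=1/\pi$ and $d(\gamma)\approx0.34$. We do not treat $\gamma\ge\sqrt2$.

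\begin{proof}
Put $\Gamma_r=\sum_{k<r}\Lambda(\gamma b_k)$ and $Z_t=e^{\gamma\xi_t-\Gamma_n}$. Since \eqref{stat} is scale invariant, $Q_n[e^{\gamma X}]=Q_n[Z]$. For $\gamma<1/\sqrt2$, all the assertions follow from Lemma \ref{Lgmc} and Lemma \ref{Lpow} with $q=2$.

Now let $\gamma\ge1/\sqrt2$, and put $q_c=\sqrt2/\gamma\in(1,2]$. For fixed $j$, consider the convex function
\[
\phi_n(q)=\frac1{\log m}\log\Big(\frac1m\sum_h|J_{j,h}(Z)|^q\Big).
\]
Lemma \ref{Lpow} gives $\phi_n(q)\toP q(q-1)\gamma^2/2$ for $1<q<q_c$. For $1<q'<q<q_c$, convexity and the monotonicity of $\ell^q$ norms give
\[
\phi_n(q)+(2-q)\frac{\phi_n(q)-\phi_n(q')}{q-q'}\le\phi_n(2)\le\frac2q\big(\phi_n(q)+1\big)-1 .
\]
Let $n\to\infty$ and then $q',q\uparrow q_c$. Both bounds tend to $1-(\sqrt2-\gamma)^2$. By Lemma \ref{Lgmc}, all numerators in \eqref{stat} are $O_P(1)$, and the first is bounded away from zero in probability. This proves \eqref{exponent}, given the next two lemmas.
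\end{proof}

\begin{lem}\label{Lgmc}
For $0<\lambda<\sqrt2$, the measure $M_{\lambda,\eta}$ converges weakly in probability to a measure $M_\lambda$, and $\widehat M_\lambda(1)\ne0$ almost surely. Moreover, $n^{-1}\sum_tZ_t\delta_{t/n}\tod M_\gamma$.
\end{lem}

\begin{lem}\label{Lpow}
Let $1<q\le2$ and $q\gamma<\sqrt2$. Then
\[
\overline Y_j:=m^{-q(q-1)\gamma^2/2}\,\frac1m\sum_{h=1}^m|J_{j,h}(Z)|^q
\]
and its reciprocal are $O_P(1)$. If $q=2$, then $\overline Y_j\tod D_{j,\gamma}M_{2\gamma}([0,1])$, jointly in $j$ and with the convergence in law in Lemma \ref{Lgmc}.
\end{lem}

\section{Testing Procedure Based on Ranks}\label{sec3}

\subsection{Definition of the critical region}

For observations $x_1,\dots,x_n$, let $R_t=\#\{t'\le n:x_{t'}<x_t\}$. With $D_j$ as in \eqref{known}, put
\[
\Delta_n=\frac1{n^2}\sum_{t=2}^n|R_t-R_{t-1}|,\qquad
T_n=4\pi\min(\log n,\Delta_n^{-3})\sum_{j=1}^s\frac{|J_j(R/n)|^2}{D_j}.
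\]
We declare stationarity when $T_n<q_\alpha$, with the same $q_\alpha$ as before. No epochs are needed, because ranks have no unknown scale. The term $\Delta_n^{-3}$ is asymptotically inactive at $d=1/2$. Its role is to give consistency when dependence decays arbitrarily slowly.

\subsection{Asymptotic size and power}

For $1/2<d<3/2$, the $I(1)$ processes of \citet{OP25} have stationary linear increments with memory $d-1$. We use only two standard properties \citep[Chapters 3 and 4]{GKS}. First, $\E(X_t-X_{t'})^2\le C|t-t'|^{2d-1}$. Second, the finite-dimensional distributions of $n^{1/2-d}X_{\lceil n\cdot\rceil}$ converge to those of a nondegenerate fractional Brownian motion $\mathcal B$ with index $d-1/2$.

\begin{thm}\label{T3}
(i) Suppose that $x_t=G(X_t)$, where $G$ is any strictly increasing function and $X$ is $I(1)$ with memory $d\in[1/2,3/2)$. Then $T_n\tod Q(s,1/2)$ if $d=1/2$, and $T_n\toP\infty$ if $d>1/2$.

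(ii) If $(x_t)$ is strictly stationary and $P(x_1=x_2=\cdots)=0$, then $T_n\to0$ almost surely.
\end{thm}

The rejection probability thus tends to $\alpha$, $0$ and $1$ in the three situations. Part (ii) needs no moments, linearity or mixing. These limits hold for each fixed process. Our error bounds at $d=1/2$ are only logarithmic, and we make no claim about finite samples.

\begin{proof}
For (ii), the ergodic decomposition lets us assume that $(x_t)$ is ergodic with a nondegenerate marginal law. Let $F_-(y)=P(x_1<y)$. By the Glivenko--Cantelli theorem for ergodic sequences, $\max_t|R_t/n-F_-(x_t)|\to0$ almost surely. The ergodic theorem and summation by parts then give
\[
J_j(R/n)\to0,\qquad \Delta_n\to\E|F_-(x_2)-F_-(x_1)| .
\]
The last limit is positive. Otherwise $F_-(x_1)$ would be shift invariant, hence constant, which is impossible for a nondegenerate law. So $T_n\to0$.

In (i), the ranks are those of $X$. The assertion follows from \eqref{known} and the next two lemmas.
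\end{proof}

\begin{lem}\label{Lrank}
Under \eqref{model}, $\sqrt{4\pi L}\,J_j(R/n)-J_j(X)\toP0$ and $\Delta_n=O_P\big(\sqrt{\log L/L}\big)$.
\end{lem}

\begin{lem}\label{Lfbm}
If $1/2<d<3/2$, then $\Delta_n\toP0$, and $\mathrm{Re}\,J_1(R/n)$ converges in law to a variable without atoms.
\end{lem}

\section{Proofs of Lemmas}\label{sec4}

We begin with some common estimates. Let $\E_u$ denote conditional expectation given $\mathcal F_u=\sigma(\epsilon_{u'},u'\le u)$. A \emph{linear form} is a sum $\zeta=\sum c_u\epsilon_u$ with $\sum c_u^2<\infty$. It satisfies $\|\zeta\|_p\le C_p\|\epsilon_0\|_p\|\zeta\|_2$ for $p\ge2$. By Lindeberg's theorem, a vector of linear forms is asymptotically normal if its covariances converge and its coefficients tend to zero uniformly.

Under \eqref{expm}, let $\zeta,\zeta'$ be linear forms whose coefficients $c_u,c_u'$ are bounded in $\ell^3$. Taylor's formula for $\Lambda$ gives
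\begin{align}
\log\E e^{\zeta}&=\tfrac12\Var\,\zeta+O\Big(\sum|c_u|^3\Big),\label{mgf}\\
\log\frac{\E e^{\zeta+\zeta'}}{\E e^\zeta\,\E e^{\zeta'}}&=\Cov(\zeta,\zeta')+O\Big(\sum|c_uc'_u|(|c_u|+|c_u'|)\Big).\label{mgf2}
\end{align}
Since $\sum|b_k|^3<\infty$, this applies to bounded multiples of $\xi_t$, $A_n$ and their conditional expectations.

By \eqref{model}, $|b_k-b_{k-1}|\le C(k+1)^{-3/2}$. Put $v_r=\sum_{k<r}b_k^2$. Both $v_r-\log r$ and $\Gamma_r-\frac{\gamma^2}2\log r$ have finite limits as $r\to\infty$. The coefficient of $\epsilon_u$ in $\xi_t$ is $b_{t-u}-b_{-u}\one_{\{u\le-n\}}$. Hence, for $0\le t,r\le n$,
\begin{equation}\label{var}
\xi_t-\E_{t-r}\xi_t=\sum_{k<r}b_k\epsilon_{t-k},\qquad
\Var(\E_{t-r}\xi_t)=\log\frac n{r+1}+O(1).
\end{equation}
In particular $V_h=\E_{(h-2)\ell}\,\xi_{(h-1)\ell}$ has variance $\log m+O(1)$. From \eqref{mgf} and \eqref{var}, for fixed $p\ge1$ and bounded $\theta$,
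\begin{equation}\label{condexp}
\|\E_{t-r}e^{\theta\xi_t}\|_p\le Cn^{\theta^2/2}\Big(\frac n{r+1}\Big)^{(p-1)\theta^2/2}.
\end{equation}

The next inequality is a form of the mixingale argument of \citet{Mc}. For $p>1$ write $p_*=\min(1-1/p,1/2)$.

\begin{lem}\label{Lmix}
Let $Y_1,\dots,Y_N$ be adapted to a filtration $(\mathcal H_h)_{h\in\mathbb Z}$, and let $0\le\tau<p_*$. Suppose that $\|\E(Y_h|\mathcal H_{h-r})\|_p\le A(N/(r+1))^\tau$ for all $h$ and $0\le r\le N$. Then, for $1\le K\le N$,
\[
\Big\|\frac1N\sum_h\big(Y_h-\E(Y_h|\mathcal H_{h-K})\big)\Big\|_p\le C_{p,\tau}A\Big(\frac KN\Big)^{p_*-\tau},\qquad
\Big\|\frac1N\sum_hY_h\Big\|_p\le C_{p,\tau}A .
\]
\end{lem}

\begin{proof}
Let $r<r'$ be consecutive terms of $0,1,2,4,\dots,K$, and put $d_h=\E(Y_h|\mathcal H_{h-r})-\E(Y_h|\mathcal H_{h-r'})$. Then $\|d_h\|_p\le CA(N/r')^\tau$. On each residue class modulo $r'$, the $d_h$ are martingale differences, and there are at most $2N/r'$ of them. By Burkholder's inequality their sum has norm at most $CA(N/r')^{1-p_*+\tau}$. Hence
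\[
\Big\|\frac1N\sum_hd_h\Big\|_p\le CA(r'/N)^{p_*-\tau}.
\]
Summing over $r'$ gives the first bound. The second follows by taking $K=N$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Llin}}
\begin{proof}
Put $\kappa=(1-\beta)/4$, $u_n=L^{1-\kappa}$, $K=\lfloor n/L^4\rfloor$ and $v=v_K=L+O(\log L)$. Write $\xi_t=U_t+\bar\xi_t$ with $\bar\xi_t=\E_{t-K}\xi_t$. By \eqref{var}, $\Var\,U_t=v$ and $\Var\,\bar\xi_t=O(\log L)$. Let $F(x)=P(U_t>x)$ and $\Psi(x)=\int_x^\infty\varphi_v$. For deterministic weights $\omega_t\in[0,1]$, set
\[
S_\omega(u)=\frac1n\sum_t\omega_t\one_{\{\xi_t>u\}},\qquad
\widetilde S_\omega(u)=\frac1n\sum_t\omega_t\big(\Psi(u)+\xi_t\varphi_v(u)\big).
\]
The $U_t$ are independent at lags $K$ and beyond, so
\begin{equation}\label{Usmall}
\Big\|\frac1n\sum_t\omega_tU_t\Big\|_2\le(2Kv/n)^{1/2}=O(L^{-3/2}).
\end{equation}
Note also that $\varphi_v(u)/\varphi_L(u)\to1$ uniformly for $|u|\le2u_n$.

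\medskip\noindent
\textbf{Step 1: a Cram\'er-type bound.} We claim that
\begin{equation}\label{cramer}
|F(x)-\Psi(x)|\le C(v^{-1}+x^2v^{-2})\varphi_v(x),\qquad|x|\le v .
\end{equation}
Let $x\ge0$ and $\theta=x/v$, and tilt the law by $e^{\theta U_t}$. Under the tilted law the summands of $U_t$ remain independent, and their third absolute central moments have a bounded sum. The mean of $U_t$ is $x+O(\theta^2)$ and its variance is $v+O(\theta)$. By the Berry--Esseen theorem, the distribution function of $U_t-x$ is within $Cv^{-1/2}(v^{-1}+\theta^2)$ of that of $N(0,v)$. By \eqref{mgf},
\[
F(x)=(1+O(\theta^3))\,e^{-x^2/(2v)}\,\E^{\rm tilt}\big(e^{-\theta(U_t-x)}\one_{\{U_t>x\}}\big).
\]
The function $e^{-\theta z}\one_{\{z>0\}}$ has total variation at most $2$, and its integral against $\varphi_v$ is $e^{x^2/(2v)}\Psi(x)$. Since $\theta\Psi(x)\le\varphi_v(x)$, we obtain \eqref{cramer}. For $x<0$, apply the same argument to the lower tail.

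\medskip\noindent
\textbf{Step 2: a fixed threshold.} We show that, for each fixed $p\ge2$ and all large $n$,
\begin{equation}\label{fixedu}
\|S_\omega(u)-\widetilde S_\omega(u)\|_p\le C_pL^{-\kappa/2}\varphi_L(u),\qquad0\le u\le2u_n .
\end{equation}
Use $\one_{\{\xi_t>u\}}\le e^{\theta(\xi_t-u)}$ with $\theta=u/L\to0$. By \eqref{condexp}, Lemma \ref{Lmix} applies with $\tau=1/4$ and $A=Ce^{-u^2/(2L)}$. It gives
\[
\Big\|S_\omega(u)-\frac1n\sum_t\omega_tF(u-\bar\xi_t)\Big\|_p\le CL^{-1/2}\varphi_L(u).
\]
For $|z|\le u_n$, Taylor's formula, \eqref{cramer} and the bound $\varphi_v(u-z)\le\varphi_v(u)e^{u|z|/v}$ give
\[
|F(u-z)-\Psi(u)-z\varphi_v(u)|\le CL^{-\kappa}(1+z^2)e^{CL^{-\kappa}|z|}\varphi_v(u).
\]
At $z=\bar\xi_t$, the right side has $L^p$ norm $O(L^{-\kappa}\log L)\varphi_L(u)$. For $|z|>u_n$, the left side is at most $1+|z|$. By \eqref{mgf}, $P(|\bar\xi_t|>u_n)\le L^Ce^{-u_n}$. This event contributes $o(L^{-1}\varphi_L(u))$, because $u^2/L=o(u_n)$. Finally, \eqref{Usmall} allows us to replace $\bar\xi_t$ by $\xi_t$ in the linear term. This proves \eqref{fixedu}.

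\medskip\noindent
\textbf{Step 3: uniformity.} Take a grid of mesh $1/L$ in $[0,2u_n]$. It has at most $L^2$ points. By \eqref{fixedu} with $p=8/\kappa$, the maximum of $|S_\omega-\widetilde S_\omega|/\varphi_L$ over the grid has $L^p$ norm $O(L^{-\kappa/4})$. The function $S_\omega$ is monotone. Between adjacent grid points, $\varphi_L$ changes by a bounded factor, and $\widetilde S_\omega$ changes by at most
\[
CL^{-1}\Big(1+\frac1n\sum_t|\xi_t|\Big)\varphi_L(u).
\]
Hence $\sup_{0\le u\le u_n}|S_\omega-\widetilde S_\omega|/\varphi_L\to0$ in $L^4$.

The weights $e^{2\pi\i jt/n}$ are a linear combination of three sequences with values in $[0,1]$, and they sum to zero. Let $S(u)=J_j(\one_{\{\xi>u\}})$. We conclude that
\[
\rho_n:=\sup_{|u|\le u_n}\big|S(u)/\varphi_L(u)-J_j(X)\big|\to0\quad\text{in }L^4 .
\]
Here negative $u$ are handled by writing $S(u)=-J_j(\one_{\{-\xi\ge-u\}})$, applying the result to $-\epsilon$, and taking left limits.

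\medskip\noindent
\textbf{Step 4: integration.} Since the weights sum to zero,
\[
J_j(G(a+\xi))-H_L(a)J_j(X)=\int\big(S(y-a)-\varphi_L(y-a)J_j(X)\big)\,dG(y).
\]
The region $|y-a|\le u_n$ contributes at most $\rho_nH_L(a)$. Outside it, bound $|S(u)|$ by the proportion of the $\xi_t$ lying beyond $u$, and use $|G(a+u)|\le Ce^{C|a|^\beta+C|u|^\beta}$. That region contributes at most $\rho_n'e^{C|a|^\beta}$, where
\[
\rho_n'=\frac Cn\sum_te^{C|\xi_t|^\beta}\one_{\{|\xi_t|>u_n\}}+C|J_j(X)|\sum_{k\ge u_n-1}e^{Ck^\beta-k^2/(2L)} .
\]
We have $|x|^\beta\le L^\beta+L^{\beta-1}|x|$. So \eqref{mgf} gives
\begin{equation}\label{stretch}
\|e^{C|\zeta|^\beta}\|_8\le e^{C'L^\beta}\qquad\text{for }\zeta=\xi_t,\ A_n,\ A_n+V_h .
\end{equation}
Also $P(|\xi_t|>u_n)\le Ce^{-u_n^2/(2L)}$, and $u_n^2/L=L^{(1+\beta)/2}\gg L^\beta$. H\"older's inequality now gives the bound on $\|\rho_n'\|_4$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Llln}}
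\begin{proof}
The coefficient of $\epsilon_u$ in $J_{j,h}(X)$ vanishes for $u>h\ell$. Since the Fourier weights sum to zero, for $u\le h\ell$ it is bounded by
\begin{equation}\label{coef}
C\ell^{-1/2}\big(1+(h\ell-u)/\ell\big)^{-3/2}.
\end{equation}
The coefficients of $V_{h'}$ are $O(\ell^{-1/2})$. So the covariances between $J_{j,h}(X)$ and $V_{h'}$ are $O(1)$ for all $h,h'$.

Fix $\eta>0$ and let $h'-h\ge\eta m$. By \eqref{coef}, the covariances between the real and imaginary parts of $J_{j,h}(X)$ and those of $J_{j,h'}(X)$ tend to zero. By \eqref{var}, $\|\E_{h\ell}V_{h'}\|_2=O(1)$, so $\Cov(z_h,z_{h'})\to0$. Along any sequence of such pairs, therefore, $(z_h,J_{j,h}(X),z_{h'},J_{j,h'}(X))$ converges in law to four independent variables, distributed as $\mathcal N,W_j,\mathcal N,W_j$.

Let $g$ be bounded and continuous. All moments of $|J_{j,h}(X)|^2g(z_h)$ are bounded. Hence their means converge to $D_j\E g(\mathcal N)$ uniformly in $h$, and their covariances tend to zero uniformly over $h'-h\ge\eta m$. As $\eta$ is arbitrary, $\int g\,d\mu_{n,j}\to D_j\E g(\mathcal N)$ in $L^2$.

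By \eqref{mgf}, $P(|z_h|>z)\le Ce^{-z^2/2}$ for $0\le z\le2\sqrt{\log m}$. Thus $\max_h|z_h|\le2\sqrt{\log m}$ with probability $1-O(1/m)$, and
\[
\E\big(e^{z_h^2/4}\,\one_{\{|z_h|\le2\sqrt{\log m}\}}\big)\le C.
\]
This gives the first $O_P(1)$ bound. The second follows by the Cauchy--Schwarz inequality.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Lfac}}
\begin{proof}
Lemma \ref{Llln} gives $Q_n[X]=\sum_j|J_j(X)|^2/D_j+o_P(1)$. The coefficients of $J_j(X)$ are $O(n^{-1/2})$, so its covariance with $A_n$ is $O(1)$. The joint convergence follows from Lindeberg's theorem.

To prove \eqref{master}, we may work on an event $|A_n|\le C\sqrt L$. Put $H=H_L(A_n)$ and $f=f_{n,A_n}$. Lemma \ref{Llin} with $a=A_n$, together with \eqref{Hlow} and \eqref{stretch}, gives
\[
J_j(G(X))/H=J_j(X)+o_P(1).
\]
By \eqref{self}, Lemma \ref{Llin} also applies to epoch $h$, with sample size $\ell$ and $a=A_n+V_h$. It gives
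\[
\big|J_{j,h}(G(X))/H-f(z_h)J_{j,h}(X)\big|\le\rho_{\ell,h}f(z_h)+C\sqrt L\,\rho'_{\ell,h}e^{C|A_n+V_h|^\beta},
\]
where $(\rho_{\ell,h},\rho'_{\ell,h})$ has the law of $(\rho_\ell,\rho'_\ell)$. The last term tends to zero in $L^2$, uniformly in $h$, by \eqref{stretch} and $\log\ell\ge L/C$. For the other term, \eqref{cond} and Lemma \ref{Llln} give
\[
\frac1m\sum_h\rho_{\ell,h}^2f(z_h)^2\le C\Big(\frac1m\sum_h\rho_{\ell,h}^4\Big)^{1/2}\Big(\frac1m\sum_he^{z_h^2/8}\Big)^{1/2}\toP0 .
\]
The $j$th denominator of $Q_n[G(X)]$ is therefore $H^2\big(\int f^2d\mu_{n,j}+o_P(1)\big)$.

Since $f^2\le Ce^{z^2/16}$, Lemma \ref{Llln} shows that large $|z|$ contribute arbitrarily little to this integral. On compact sets, the functions $k_c(w,\cdot)^2$ with $w$ bounded are equicontinuous, so the convergence in Lemma \ref{Llln} is uniform over them. With $w=w_n(A_n)$ we obtain
\[
\int f^2d\mu_{n,j}=D_j\int k_c(w,z)^2\varphi_1(z)\,dz+o_P(1)=\frac{D_j\,e^{w^2/(1+c)}}{\sqrt{1-c^2}}+o_P(1).
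\]
This proves \eqref{master}.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Lgmc}}
\begin{proof}
Since $\gamma\in(0,\sqrt2)$ is arbitrary, we may take $\lambda=\gamma$. Choose $1<p<\min(2,2/\gamma^2)$, so that $c_0:=p_*-(p-1)\gamma^2/2>0$. Let $g$ be continuous on $[0,1]$ and let $K/n\to\eta$. By \eqref{condexp} and Lemma \ref{Lmix},
\begin{equation}\label{approx}
\limsup_n\Big\|\frac1n\sum_tg(t/n)(Z_t-\E_{t-K}Z_t)\Big\|_p\le C\eta^{c_0}.
\end{equation}
Here $\E_{t-K}Z_t=e^{\Gamma_K-\Gamma_n}\exp(\gamma\E_{t-K}\xi_t)$, and $e^{\Gamma_K-\Gamma_n}\to\eta^{\gamma^2/2}$.

Let $t=\lceil nx\rceil$. The coefficient of $\epsilon_{\lceil nu\rceil}$ in $\E_{t-K}\xi_t$, multiplied by $\sqrt n$, is bounded and converges in $L^2(du)$ to the kernel of $\Xi_\eta(x)$, uniformly in $x$. So $\E_{t-K}\xi_t$ converges to $\Xi_\eta$ in finite-dimensional distributions, and it is asymptotically equicontinuous in mean square. Its exponential moments are bounded by \eqref{mgf}. Approximating by Riemann sums over a fixed grid, we get
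\begin{equation}\label{coarse}
\eta^{\lambda^2/2}\,\frac1n\sum_tg(t/n)\exp(\lambda\E_{t-K}\xi_t)\tod\int g\,dM_{\lambda,\eta},
\end{equation}
jointly for finitely many choices of $(g,\lambda,\eta)$. The same argument applies, jointly, to averages over $t\in\{\ell,2\ell,\dots,m\ell\}$.

By \eqref{approx}, \eqref{coarse} and Fatou's lemma, $\int g\,dM_{\lambda,\eta}$ is Cauchy in $L^p$ as $\eta\to0$. This defines $M_\lambda$. Letting $n\to\infty$ and then $\eta\to0$ gives the convergence in law. Since $\Var\,\Xi_\eta(x)\ge\log(1/\eta)$, we also have $\E M_\lambda(dx)\ge dx$.

It remains to show that $\widehat M_\lambda(1)\neq0$. Let $f$ be continuous with compact support. Adding $f(u)\,du$ to $\mathcal W$ multiplies $M_\lambda$ by $e^{\lambda g_f}$, where
\[
g_f(x)=\int_{-\infty}^x\big((x-u)^{-1/2}-|u|^{-1/2}\one_{\{u\le-1\}}\big)f(u)\,du
\]
is continuous. Expand $\mathcal W$ in an orthonormal basis of such functions. For an open interval $I\subset[0,1]$, the event $M_\lambda(I)=0$ is then a tail event. It has probability zero because $\E M_\lambda(I)>0$.

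Extend $\cos2\pi x$ from $[0,1]$ to a smooth function vanishing for $x\le-1/2$. Abel inversion, followed by a cutoff to the right of $1$, gives an $f$ with $g_f(x)=\cos2\pi x$ on $[0,1]$. Splitting off the component of $\mathcal W$ along $f$ yields
\[
\mathrm{Re}\,\widehat M_\lambda(1)=\int\cos(2\pi x)\,e^{\lambda\zeta\cos2\pi x}\,\widetilde M(dx).
\]
Here $\widetilde M$ has full support, and $\zeta$ is a nondegenerate normal variable independent of $\widetilde M$. The integral is strictly increasing in $\zeta$, so its law has no atoms.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Lpow}}
\begin{proof}
Put $\lambda=q\gamma$, $Y_h=m^{-q(q-1)\gamma^2/2}|J_{j,h}(Z)|^q$ and $\mathcal H_h=\mathcal F_{h\ell}$. Since $\lambda^2<2$, we have $(q-1)\gamma^2/2<q_*$. We can also choose $1<p<p'$ close to $1$ so that
\[
(pq-1)\gamma^2/2<(pq)_*\qquad\text{and}\qquad\tau:=(p'-1)\lambda^2/2<p_* .
\]

\noindent
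\textbf{Step 1: conditional moments.} Fix $h$ and $2\le r\le m$. For $t\in B_h$, now write $\xi_t=U_t+\bar\xi_t$ with $\bar\xi_t=\E_{(h-r)\ell}\,\xi_t$. Put
\[
\bar V_h=\bar\xi_{h\ell},\qquad\Omega=\max_{t\in B_h}|\bar\xi_t-\bar V_h|,\qquad
S=\frac1\ell\sum_{t\in B_h}e^{\gamma U_t},\qquad\widetilde J=J_{j,h}(e^{\gamma U}).
\]
The pair $(S,\widetilde J)$ is independent of $\mathcal H_{h-r}$, and its law does not depend on $h$. The linear forms $r\ell(\bar\xi_t-\bar\xi_{t-1})$ have bounded variance, and $r\Omega$ is at most the average of their absolute values. By Jensen's inequality and \eqref{mgf}, every exponential moment of $r\Omega$ is bounded.

Let $\nu$ be $q$ or $pq$. As in \eqref{condexp}, for $0\le k\le\ell$,
\[
\|\E_{t-k}e^{\gamma U_t}\|_\nu\le C(r\ell)^{\gamma^2/2}\Big(\frac{r\ell}{k+1}\Big)^{(\nu-1)\gamma^2/2}.
\]
Lemma \ref{Lmix} with $N=\ell$ therefore gives
\begin{equation}\label{Snorm}
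\|S\|_\nu\le C(r\ell)^{\gamma^2/2}r^{(\nu-1)\gamma^2/2}.
\end{equation}
Since $|J_{j,h}(Z)|\le Cn^{-\gamma^2/2}e^{\gamma(\bar V_h+\Omega)}S$, the case $\nu=q$ yields
\[
\E(Y_h|\mathcal H_{h-r})\le C(r/m)^{\lambda^2/2}e^{\lambda(\bar V_h+\Omega)} .
\]
Now $\Var\,\bar V_h=\log(m/r)+O(1)$. By H\"older's inequality,
\[
\|\E(Y_h|\mathcal H_{h-r})\|_p\le C(r/m)^{\lambda^2/2}\|e^{\lambda\bar V_h}\|_{p'}\le C(m/r)^\tau .
\]
Taking $r=2$ and $\nu=pq$ gives $\|Y_h\|_p\le Cm^\tau$ in the same way. This covers the lags $r=0,1$.

From now on let $r=\lceil\eta m\rceil$ with $\eta\in(0,1)$ fixed. Lemma \ref{Lmix} shows that $\overline Y_j$ is bounded in $L^p$ and that
\begin{equation}\label{approx2}
\limsup_n\Big\|\overline Y_j-\frac1m\sum_h\E(Y_h|\mathcal H_{h-r})\Big\|_p\le C\eta^{p_*-\tau}.
\end{equation}

\noindent
\textbf{Step 2: the conditional means.} Put $N_n=e^{-\Gamma_{r\ell}}r^{-(q-1)\gamma^2/2}\|\widetilde J\|_q$. This is bounded by \eqref{Snorm}. The conditional Minkowski inequality gives
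\[
\Big|\E\big(|J_{j,h}(Z)|^q\,\big|\,\mathcal H_{h-r}\big)^{1/q}-e^{\gamma\bar V_h-\Gamma_n}\|\widetilde J\|_q\Big|\le e^{\gamma\bar V_h-\Gamma_n}(e^{\gamma\Omega}-1)\|S\|_q .
\]
Since $r\to\infty$, all moments of $e^{\gamma\Omega}-1$ tend to zero, uniformly in $h$. It follows that
\begin{equation}\label{means}
\frac1m\sum_h\E(Y_h|\mathcal H_{h-r})=N_n^q\;\eta^{\lambda^2/2}\frac1m\sum_he^{\lambda\bar V_h}+o_P(1).
\end{equation}
By \eqref{coarse} with $K=r\ell$, the factor multiplying $N_n^q$ converges in law to $M_{\lambda,\eta}([0,1])$.

\medskip\noindent
\textbf{Step 3: the oscillating sum does not cancel.} Let
\[
V'=\sum_{\ell\le k<(r-1)\ell}b_k\epsilon_{(h-1)\ell-k}.
\]
Then $\Var\,V'=\log r+o(1)$. Uniformly for $t=(h-1+x)\ell\in B_h$,
\[
\Cov(U_t,V')=\int_1^{r-1}\frac{du}{\sqrt{u(u+x)}}+o(1)=\log r-2\log\frac{1+\sqrt{1+x}}2+o(1).
\]
By H\"older's inequality,
\[
\|\widetilde J\|_q\ge\big|\E\big(\widetilde Je^{(q-1)\gamma V'}\big)\big|\big/\big(\E e^{q\gamma V'}\big)^{1-1/q}.
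\]
Evaluate both expectations by \eqref{mgf} and \eqref{mgf2}, whose error terms are $O(\ell^{-1/2})$ here. Use also $\log\E e^{\gamma U_t}=\Gamma_{r\ell}+o(1)$. The powers of $r$ cancel, and we find
\[
\liminf_nN_n\ge c_1:=\bigg|\int_0^1e^{2\pi\i jx}\Big(\frac{1+\sqrt{1+x}}2\Big)^{-2(q-1)\gamma^2}dx\bigg| .
\]
The constant $c_1$ does not depend on $\eta$. It is positive, because a strictly decreasing function has a positive integral against $\sin2\pi jx$. By \eqref{approx2} and \eqref{means}, for every $y>0$,
\[
\limsup_nP(\overline Y_j\le y)\le P\big(c_1^qM_{\lambda,\eta}([0,1])\le3y\big)+C\eta^{p_*-\tau}/y .
\]
Let $\eta\to0$ and then $y\to0$. Since $M_\lambda([0,1])>0$ almost surely, $1/\overline Y_j=O_P(1)$.

\medskip\noindent
\textbf{Step 4: the case $q=2$.} Let $t,t'\in B_h$ with $|t-t'|/\ell\to x>0$. Comparison with an integral gives $\Cov(U_t,U_{t'})=\log(4r/x)+o(1)$, and the error term in \eqref{mgf2} tends to zero. Hence
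\[
e^{-2\Gamma_{r\ell}}r^{-\gamma^2}\,\E e^{\gamma(U_t+U_{t'})}\to(4/x)^{\gamma^2}.
\]
For all $t,t'\in B_h$, the left side is at most $C(\ell/(1+|t-t'|))^{\gamma^2}$. Expanding $\E|\widetilde J|^2$ and using dominated convergence, we get $N_n^2\to D_{j,\gamma}$. This limit is positive by Step 3. The joint convergence now follows from \eqref{approx}, \eqref{coarse}, \eqref{approx2} and \eqref{means}, on letting $n\to\infty$ and then $\eta\to0$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Lrank}}
\begin{proof}
We use the notation of the proof of Lemma \ref{Llin}, but assume only four moments. The variables $\one_{\{\xi_t>u\}}-F(u-\bar\xi_t)$ are centred, bounded by one, and uncorrelated at lags $K$ and beyond. The Berry--Esseen theorem gives $\sup|F-\Psi|=O(L^{-3/2})$. Also
\[
|\Psi(u-z)-\Psi(u)-z\varphi_v(u)|\le Cz^2/L,\qquad\|\bar\xi_t^2\|_2=O(\log L).
\]
Together with \eqref{Usmall}, these bounds give $\|S_\omega(u)-\widetilde S_\omega(u)\|_2\le CL^{-1}\log L$ for all real $u$.

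Cut the line into $\lceil L^{2/3}\rceil$ cells of equal $N(0,v)$ probability. The maximum of $|S_\omega-\widetilde S_\omega|$ over their endpoints is $O_P(L^{-2/3}\log L)$. On each cell, $\Psi$ varies by at most $L^{-2/3}$. By the Cauchy--Schwarz inequality, $\varphi_v$ varies by at most $CL^{-5/6}$. Moreover, $n^{-1}\sum\omega_t\xi_t=O_P(\sqrt{\log L})$. Since $S_\omega$ is monotone,
\begin{equation}\label{unif}
\sup_u|S_\omega(u)-\widetilde S_\omega(u)|=o_P(L^{-1/2}).
\end{equation}

Take $\omega\equiv1$. Then \eqref{unif} shows that the empirical law of the $\xi_t/\sqrt v$ converges in probability to $N(0,1)$, and that
\[
\max_t|R_t/n-1+\Psi(\xi_t)|=O_P\big(\sqrt{\log L/L}\big).
\]
As $|\Psi(\xi_t)-\Psi(\xi_{t-1})|\le v^{-1/2}|X_t-X_{t-1}|$, the bound on $\Delta_n$ follows. Finally, \eqref{unif} applied to the Fourier weights gives
\[
J_j(R/n)=\frac1n\sum_{t'}S(\xi_{t'})=J_j(X)\,\frac1n\sum_{t'}\varphi_v(\xi_{t'})+o_P(L^{-1/2}),
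\]
and $\sqrt L\,n^{-1}\sum_{t'}\varphi_v(\xi_{t'})\toP\int\varphi_1^2=(4\pi)^{-1/2}$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{Lfbm}}
\begin{proof}
We have
\[
\E\Delta_n\le\frac1{n^2}\sum_{t,t'}P\big(|X_{t'}-X_t|\le|X_t-X_{t-1}|\big).
\]
This tends to zero, because the increments are stationary and $|X_{t'}-X_t|\toP\infty$ as $|t-t'|\to\infty$.

By the variance bound, $n^{1/2-d}X_{\lceil n\cdot\rceil}$ can be approximated in mean square by step functions on a fixed grid. So it converges in law to $\mathcal B$ in $L^2[0,1]$. The functional
\[
\Theta(f)=\int_{[0,1]^2}\cos(2\pi x)\one_{\{f(y)<f(x)\}}\,dx\,dy
\]
is continuous at every $f$ with $f(x)\ne f(y)$ almost everywhere. Hence $\mathrm{Re}\,J_1(R/n)\tod\Theta(\mathcal B)$.

As in Lemma \ref{Lgmc}, we exclude atoms by the stratification method \citep{DLS}. The function $g(x)=\cos(2\pi x)-1$ is smooth and vanishes at zero, so it belongs to the Cameron--Martin space of $\mathcal B$. Write $\mathcal B=\widetilde{\mathcal B}+\zeta g$, with $\zeta$ a nondegenerate normal variable independent of $\widetilde{\mathcal B}$. Symmetrizing in $(x,y)$ gives
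\[
\Theta(\mathcal B)=\frac14\int_{[0,1]^2}|g(x)-g(y)|\,\mathrm{sgn}\big(\zeta+\chi(x,y)\big)\,dx\,dy,\qquad
\chi(x,y)=\frac{\widetilde{\mathcal B}(x)-\widetilde{\mathcal B}(y)}{g(x)-g(y)} .
\]
The function $\chi$ is continuous on the connected set $\{0<y<x<1/2\}$. If it were bounded above or below there, then $\widetilde{\mathcal B}$ plus a multiple of $g$ would be monotone on $(0,1/2)$. This is impossible, because $\mathcal B$ is nowhere differentiable. So $\chi$ takes values in every open interval on a set of positive measure. The integral is therefore strictly increasing in $\zeta$, and its law has no atoms.
\end{proof}

\end{document}
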